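\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,float,algorithm,algorithmic,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}

\title{The computational complexity of Bayesian probit linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how much computation is needed to sample from the posterior distribution of a probit linear mixed model. The block Gibbs sampler and its Haar PX-DA variant are known to be geometrically ergodic under simple conditions. We show that, under those conditions, their spectral gaps can be exponentially small, even in the one-way model. We then give an algorithm that, for a fixed number $r$ of variance components, runs in polynomial time for every design and every data set with a proper posterior. If each random effect has at most $\ell$ levels and the log variances are bounded, its cost is $(C\ell)^{r/2}$ times a fixed polynomial. We prove that no algorithm can lower the exponent $r/2$, assuming the strong exponential time hypothesis. A correct model does not remove the difficulty when $r$ grows. With parameters drawn from the usual normal and gamma priors and data drawn from the model, posterior sampling is as hard as worst-case lattice problems. At fixed parameter values, computing any consistent estimator can be NP-hard although maximum likelihood is consistent.
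\end{abstract}

\noindent\textbf{\textit{key words:}} Average-case hardness, Computational complexity, Data augmentation, Geometric ergodicity, GLMM, Spectral gap, Variance components

\section{Introduction}

Binary responses that are clustered, repeated or cross-classified are commonly analyzed with generalized linear mixed models (GLMMs). These models are known to be difficult to fit, and the difficulty is usually blamed on the high-dimensional integral that defines the likelihood \citep{bc93}. Here we show, for the probit link, that the cost is governed by a different quantity, the number of variance components.

Let $Y_1,\dots,Y_n$ be binary responses with observed values $\bm y$. The $i$th response has covariates $\bm x_i\in\R^p$ and a random effect design vector $\bm z_i\in\R^q$, which form the rows of $\bm X$ and $\bm Z$. The vector $\bm u$ consists of $r$ random effects $\bm u_1,\dots,\bm u_r$, where $\bm u_j$ has $q_j$ levels and precision $\tau_j$. The probit linear mixed model is
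\begin{equation}\label{eq:model}
Y_i|\bm\beta,\bm u\overset{\rm ind}\sim{\rm Bern}\big(\Phi(\bm x_i^T\bm\beta+\bm z_i^T\bm u)\big),\qquad
\bm u_j|\bm\tau\overset{\rm ind}\sim N(\bm 0,\tau_j^{-1}\bm I_{q_j}).
\end{equation}
The parameters are a priori independent. We take $\pi(\tau_j)\propto\tau_j^{a-1}e^{-b\tau_j}$, where $a$ and $b$ are fixed rational numbers with $b>0$ or $a<b=0$. The prior $\pi(\bm\beta)$ is either flat or $N(\bm0,\bm I_p)$. Write $\bm\eta=(\bm\beta^T,\bm u^T)^T$, let $\bm w_i^T$ be the $i$th row of $\bm W=(\bm X,\bm Z)$, and put $\alpha_j=a+q_j/2$ and $\ell=\max_jq_j$. The posterior $\Pi$, when it is proper, has density
\begin{equation}\label{eq:post}
\pi(\bm\eta,\bm\tau|\bm y)\propto g(\bm\eta)\prod_{j=1}^r\tau_j^{\alpha_j-1}e^{-\tau_j(b+\|\bm u_j\|^2/2)},\qquad
g(\bm\eta)=\pi(\bm\beta)\prod_{i=1}^n\Phi\big((2y_i-1)\bm w_i^T\bm\eta\big).
\end{equation}

The standard way to explore \eqref{eq:post} uses the latent variables $v_i\sim N(\bm w_i^T\bm\eta,1)$ of \citet{ac93}, with $Y_i=I(v_i>0)$. \citet{wr18} studied the block Gibbs sampler that alternates between $\bm\eta$ and $(\bm v,\bm\tau)$, and a Haar parameter expanded data augmentation (PX-DA) algorithm that also rescales $\bm v$. They proved that both are geometrically ergodic under explicit conditions. Results of this kind exist for linear and logistic mixed models as well \citep{rh12,rr21,dh26}. They justify Monte Carlo standard errors, but do not say whether the required run length is feasible.

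Quantitative bounds are available in special cases. If $\bm\tau$ is known and $\bm\beta$ has a normal prior, \eqref{eq:model} is a probit regression, and the work of \citet{qh19}, \citet{lz24} and \citet{az25} has led to mixing time bounds that hold for all responses. With unknown variances, \citet{az24} and \citet{arz24} obtain dimension-free bounds from suitable starting distributions, for two-level models with many independent, identically distributed groups and a fixed number of hyperparameters. In the other direction, posterior sampling is NP-hard for some mixture models \citep{td19}, and cryptographically hard for priors built from one-way functions \citep{gu24}. For model \eqref{eq:model} with a general design and unknown variances, we know of no earlier polynomial time algorithm and no earlier hardness result.

Our first contribution is to show that the geometric ergodicity results of \citet{wr18} cannot be made quantitative. Their samplers can have exponentially small spectral gaps when $p=r=1$.

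Our second and main contribution is a pair of matching upper and lower bounds. For fixed $r$, every proper posterior \eqref{eq:post} can be sampled in polynomial time. When the log variances are bounded, the cost is $(C\ell)^{r/2}$ times a polynomial whose degree is free of $r$. Under the strong exponential time hypothesis, no algorithm, Markov chain or otherwise, can replace $r/2$ by $(1/2-\delta)r$. The upper bound holds for every $\bm Z$, while the lower bound holds already when the likelihood is a product of one-dimensional integrals.

One might hope that hard instances arise only when the model fits badly. Our third contribution is to rule this out. Sampling remains hard when the parameters come from the prior and the data from the model, and estimation remains hard when the data determine the parameters.

Section~\ref{sec:slow} treats the block Gibbs sampler. Sections~\ref{sec:alg} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:correct} deals with correctly specified models, and section~\ref{sec:disc} discusses limitations and open problems. All proofs are in the appendices. Throughout, $C$ and $c$ are positive constants that depend only on $(a,b)$ and may change from line to line, and $\poly(\cdot)$ is a polynomial with the same convention.

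\section{Slow convergence of the block Gibbs sampler}\label{sec:slow}

In this section $\bm\beta$ has the flat prior. Theorem 2 and Corollary 1 of \citet{wr18} state that the block Gibbs sampler and the Haar PX-DA algorithm are geometrically ergodic if
\begin{enumerate}[label=(A\arabic*)]
\item $\bm W$ has full column rank;
\item some linear combination of the vectors $(2y_i-1)\bm w_i$, with all coefficients positive, is zero;
\item $2a+q_j>0$ for all $j$.
\end{enumerate}
Their Theorem 3 gives the same conclusion for certain rank deficient designs. For the one-way model
\begin{equation}\label{eq:oneway}
P(Y_{ik}=1|\beta,\bm u)=\Phi(\beta+u_i),\qquad u_i\overset{\rm iid}\sim N(0,1/\tau),\quad i=1,\dots,q,
\end{equation}
its conditions hold once $q$ is large and every cluster contains both a success and a failure.

Call a Markov chain on $\bm\eta$ a \emph{conditional sampler} if each transition draws $\bm\tau$ from $\pi(\bm\tau|\bm\eta,\bm y)$ and then moves $\bm\eta$ by a kernel that preserves $\pi(\bm\eta|\bm\tau,\bm y)$. The block Gibbs sampler, the Haar PX-DA algorithm and the full Gibbs sampler are examples. The spectral gap is $1-\|K\|$, where $K$ is the Markov operator on square integrable functions with mean zero.

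\begin{theorem}\label{thm:slow}
There is a finite set of clusters, each containing a success and a failure, with the following property. If the data for \eqref{eq:oneway} consist of sufficiently many copies of this set, then every conditional sampler has spectral gap at most $e^{-cn}$.
\end{theorem}

Theorem~\ref{thm:slow} is proved in Appendix~\ref{app:slow}. The cause is a bimodal posterior for $\tau$. Bimodality in the normal one-way model was studied by \citet{lh03}.

\section{A polynomial time algorithm}\label{sec:alg}

We assume that $\bm X$ and $\bm Z$ are rational, and let $L$ be the number of bits used to list all entries of $\bm X$, $\bm Z$ and $\bm y$. A random vector is an \emph{$\epsilon$-draw} if it can be coupled with an exact draw from $\Pi$ so that, with probability at least $1-\epsilon$, the two differ by at most $1/L$ in every coordinate. Rounding a draw whose law is within $\epsilon$ of $\Pi$ in total variation gives an $\epsilon$-draw. Thus our lower bounds apply to the total cost of initializing and running any Markov chain until it has mixed.

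Put $\bm e=\bm v-\bm W\bm\eta$ and $\bm x=(\bm\eta,\bm e)\in\R^d$, where $d=p+q+n$. Define
\[
\mathcal C=\{\bm x:(2y_i-1)(\bm w_i^T\bm\eta+e_i)\ge0\text{ for all }i\},\qquad
N_{\bm\tau}(\bm x)^2=\|\bm e\|^2+\sum_j\tau_j\|\bm u_j\|^2,
\]
adding $\|\bm\beta\|^2$ to $N_{\bm\tau}^2$ under the normal prior. Let $\mathcal K_{\bm\tau}=\{\bm x\in\mathcal C:N_{\bm\tau}(\bm x)\le1\}$. Given $\bm\tau$, the posterior density of $\bm x$ is proportional to $\exp(-N_{\bm\tau}^2/2)$ on the cone $\mathcal C$. By polar coordinates, the posterior density of $\bm t=\log\bm\tau$ is proportional to
\begin{equation}\label{eq:omega}
\omega(\bm t)=\vol(\mathcal K_{\bm\tau})\prod_{j=1}^r\exp(\alpha_jt_j-be^{t_j}).
\end{equation}
Also, given $\bm\tau$, the vector $\bm x$ is distributed as $\chi_d\bm U/N_{\bm\tau}(\bm U)$, where $\bm U$ is uniform on $\mathcal K_{\bm\tau}$ and $\chi_d^2$ is an independent chi-square variable.

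The set $\mathcal K_{\bm\tau}$ is convex, so we can use the following result \citep{dfk91,kls97}. Suppose a convex body in $\R^d$ is given by a membership oracle, contains a given ball of radius $e^{-R}$, and lies in the ball of radius $e^R$ about the origin. Then in time $\poly(d,R,1/\epsilon,\log(1/\delta))$ one can estimate its volume to relative error $\epsilon$ with probability $1-\delta$, and draw a point whose law is within $\epsilon$ of uniform in total variation.

Placing hyperparameters on a grid is familiar, for example from \citet{rmc09}. What has to be shown is how fine and how wide the grid must be for arbitrary data. For an integer $T\ge1$, let $h_j=1/\lceil(1+\alpha_j)^{1/2}\rceil$ and $\mathcal T=\prod_j(h_j\mathbb Z\cap[-T,T])$. Write $t_j^-$ and $t_j^+$ for the multiples of $h_j$ on either side of $t_j$, and put
\[
f_j(t)=\exp\{\alpha_jt-e^t(b+\|\bm u_j\|^2/2)\}.
\]

\begin{algorithm}[H]
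\caption{Sampling from the posterior \eqref{eq:post}}\label{alg}
\begin{algorithmic}[1]
\STATE For every $\bm s\in\mathcal T$, compute an estimate $\hat\omega(\bm s)$ of $\omega(\bm s)$.
\STATE Draw $\bm s\in\mathcal T$ with probability proportional to $\hat\omega(\bm s)$. Draw $\bm\eta$ from its posterior given $\log\bm\tau=\bm s$.
\STATE Draw $t_j\overset{\rm ind}\sim{\rm Uniform}(s_j-h_j,s_j+h_j)$. If $\bm t\in[-T,T]^r$, return $(\bm\eta,e^{\bm t})$ with probability
\[
\prod_{j=1}^r\frac{f_j(t_j)}{2[f_j(t_j^-)+f_j(t_j^+)]}.
\]
If nothing is returned, go back to step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under either prior on $\bm\beta$, suppose that the posterior is proper, and let $0<\epsilon<1/2$.
\begin{enumerate}[label=(\arabic*)]
\item If $\Pi(\max_j|\log\tau_j|>T)\le\epsilon/2$, then Algorithm~\ref{alg} can be implemented to return an $\epsilon$-draw in time
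\[
(LT/\epsilon)^C\prod_{j=1}^r\big(CT\sqrt{q_j}\big).
\]
\item The condition in (1) always holds for $T=\lceil L^C\log(1/\epsilon)\rceil$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:alg} is proved in Appendices~\ref{app:lemmas} and~\ref{app:alg}. It assumes nothing about the design or the responses beyond propriety.

\begin{corollary}
For each fixed $r$, every proper posterior of the form \eqref{eq:post} can be sampled in time polynomial in $L$ and $1/\epsilon$.
\end{corollary}

\section{Optimality of the exponent}\label{sec:lower}

Algorithm~\ref{alg} examines about $\sqrt\ell$ values of each variance component, in all combinations. We now show that this search cannot be avoided. For a constant $T_0$, let $\mathcal H$ be the class of data sets such that
\begin{enumerate}[label=(B\arabic*)]
\item $\bm X$ and $\bm Z$ have integer entries of size at most $n^2$, each row of $\bm Z$ has at most one nonzero entry, and $q_1=\dots=q_r=\ell$;
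\item (A1)--(A3) hold;
\item the posterior is proper and $\Pi(\max_j|\log\tau_j|>T_0)\le1/8$.
\end{enumerate}
On $\mathcal H$, Theorem~\ref{thm:alg} gives a $1/4$-draw in time $(C\ell)^{r/2}L^C$.

We use the randomized forms of two standard hypotheses about satisfiability of $k$-CNF formulas with $N$ variables \citep{ip01}. The exponential time hypothesis (ETH) says that, for some $\delta>0$, the case $k=3$ cannot be decided in time $O(2^{\delta N})$. The strong hypothesis (SETH) says that for every $\delta>0$ there is a $k$ for which time $O(2^{(1-\delta)N})$ does not suffice.

\begin{theorem}\label{thm:lower}
Under either prior on $\bm\beta$, there is a constant $T_0$ such that the following hold for every randomized algorithm that returns a $1/4$-draw on $\mathcal H$.
\begin{enumerate}[label=(\arabic*)]
\item Unless ${\rm NP}={\rm RP}$, it does not run in polynomial time.
\item Under ETH, it does not run in time $f(r)L^{o(r)}$ for any function $f$.
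\item Under SETH, it does not run in time $f(r)\,\ell^{(1/2-\delta)r}L^{C'}$ for any function $f$ and any constants $\delta>0$ and $C'$.
\end{enumerate}
\end{theorem}

The theorem follows from an unconditional reduction. A \emph{constraint problem} has $r$ variables with values in $\{0,\dots,M-1\}$, where $M\ge2$, and a list of forbidden patterns. A pattern is a nonempty set $J$ of variables together with values $(k_j)_{j\in J}$. A solution is an assignment that matches no pattern.

\begin{proposition}\label{prop}
There are constants $C_0$ and $T_0$ with the following property. From a constraint problem one can compute, in time polynomial in $r$, $M$ and the number of patterns, a data set with $r$ variance components and
\[
\ell=C_0r^3M^2\lceil\log_2M\rceil.
\]
If the problem has a solution, then the data set is in $\mathcal H$, and any $1/4$-draw yields a solution in polynomial time with probability at least $1/2$.
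\end{proposition}

Both results are proved in Appendix~\ref{app:lower}. Representing a discrete choice by the vertices of a polygon inscribed in a curve is a known device \citep[see][]{kkw15}, as is the grouping of Boolean variables used for part (3) \citep[see][]{pw10}. The new point is that one unknown variance with $\ell$ levels can confine the posterior to nearly $\sqrt\ell$ vertices.

\section{Correctly specified models}\label{sec:correct}

The data in Proposition~\ref{prop} are very unlikely under the model. We now turn to data generated by the model itself.

Given an $m\times r$ matrix $\bm G$ and an integer $N$, define a design $\mathcal D(\bm G,N)$ as follows. The fixed effects are $\bm\beta=(\bm\mu,\bm\nu)\in\R^{2r}$, and $q_j=2N$. There are $3r+m$ cells of $N$ observations each. The $l$th observations of the cells have linear predictors
\begin{equation}\label{eq:design}
\mu_j,\qquad \nu_j+u_{jl},\qquad \mu_j+\nu_j+2u_{j,N+l}\quad(j\le r),\qquad (\bm G\bm\nu)_i\quad(i\le m).
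\end{equation}
No two observations share a level of a random effect. Put $s_j=1/\tau_j$ and $\bm\theta_j=(\mu_j,\nu_j,s_j)$. Given $(\bm\beta,\bm\tau)$, the responses are independent, and the probits of their success probabilities are the coordinates of $\bm G\bm\nu$ and of $\bm\xi_j=\bm\xi(\bm\theta_j)$, where
\begin{equation}\label{eq:xi}
\bm\xi(\mu,\nu,s)=\Big(\mu,\ \frac{\nu}{\sqrt{1+s}},\ \frac{\mu+\nu}{\sqrt{1+4s}}\Big).
\end{equation}
In particular, the likelihood has a closed form.

The shortest independent vectors problem (SIVP) with factor $\gamma$ asks for $m$ linearly independent vectors in a given $m$-dimensional lattice, the longest of which is at most $\gamma$ times as long as necessary. No polynomial time algorithm is known for any $\gamma$ polynomial in $m$, and this hardness is a basic assumption of lattice cryptography.

\begin{theorem}\label{thm:avg}
Let $a,b>0$ and let $\bm\beta$ have the normal prior. There is an integer $\kappa$ with the following property. For each $m$ put $r=m^2$ and $N=r^\kappa$. Let the entries of $\bm G$ be independent and uniform on $[-1/m,1/m]$, rounded to $r$ binary places. Draw $(\bm\beta,\bm\tau)$ from the prior, independently of $\bm G$, and draw $\bm y$ from \eqref{eq:model} with design $\mathcal D(\bm G,N)$.

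Suppose that the output of a randomized polynomial time algorithm can be coupled, given the data, with an exact posterior draw, so that the overall probability that they agree to within $1/L$ in every coordinate stays bounded away from zero as $m\to\infty$. Then SIVP with factor $m^4$ can be solved for all lattices in randomized polynomial time.
\end{theorem}

Theorem~\ref{thm:avg} is proved in Appendix~\ref{app:avg}. The true parameter and a posterior draw give two inputs on which a random linear map nearly agrees. That such collisions are hard to find goes back to \citet{aj96}, and \citet{vv25} use related reductions for perceptron problems. Here the prior is smooth, and the discreteness needed for the argument comes from the map \eqref{eq:xi}, which is two-to-one on part of its domain.

In Theorem~\ref{thm:avg} the posterior is spread over many separated regions. The next result shows that the difficulty remains when the data identify the parameter.

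\begin{theorem}\label{thm:est}
There is a family of designs with entries in $\{0,\pm1,\pm2\}$, paired with true parameters whose coordinates lie in a fixed finite set, such that the following hold for data generated from \eqref{eq:model}.
\begin{enumerate}[label=(\arabic*)]
\item Every estimator whose likelihood is at least that of the true parameter satisfies $\|\hat{\bm\beta}-\bm\beta\|_\infty+\|\hat{\bm\tau}-\bm\tau\|_\infty\to0$ in probability as $n\to\infty$, uniformly over the family.
\item Unless ${\rm NP}={\rm RP}$, no estimator computable in randomized polynomial time satisfies $P(\|\hat{\bm\beta}-\bm\beta\|_\infty\le0.1)\ge1/2$ for all members of the family with $n$ large.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:est} is proved in Appendix~\ref{app:est}.

\section{Discussion}\label{sec:disc}

In the probit linear mixed model, the integral over the fixed and random effects costs only polynomial time. In the worst case each unknown variance costs a further factor of about $\sqrt\ell$. The usual Gibbs samplers can be exponentially slower than this. When the number of variances grows, no sampler is efficient on all designs, even if the model and the prior are correct.

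Theorems~\ref{thm:slow} and~\ref{thm:alg} are unconditional. The lower bounds for general algorithms rest on the stated complexity assumptions, and their designs are specially constructed. They do not say that typical applications are hard. They do show that an efficiency guarantee with growing $r$ must use structure in the design, since (A1)--(A3), bounded covariates and correct specification are each insufficient.

Algorithm~\ref{alg} is not proposed for practical use, as its polynomial factor is large. A practical version might replace the convex body routines by data augmentation steps at fixed $\bm\tau$. We do not know the right exponent for fixed $r$ when the data come from the model, or when $p$ is bounded. The logit link and unstructured covariance matrices are also left open.

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:slow}}\label{app:slow}

\begin{proof}
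Write $\sigma=\tau^{-1/2}$. Take one cluster with $k$ successes and $k$ failures, $h$ clusters with one success and five failures, and $h$ clusters with five successes and one failure. Their likelihood $\Lambda(\beta,\sigma)$ is continuous on $\R\times[0,\infty)$. As a function of $\beta$ it is even, integrable and, by Pr\'ekopa's theorem, log-concave. So it is largest at $\beta=0$, where $\Lambda(0,\sigma)=4^{-k}A(\sigma)B(\sigma)^{2h}$ with
\[
A(\sigma)=E\big[\{4\Phi(\sigma U)\Phi(-\sigma U)\}^k\big],\qquad B(\sigma)=E\big[\Phi(\sigma U)\Phi(-\sigma U)^5\big],\qquad U\sim N(0,1).
\]
Since $B(0)=1/64<1/42=B(1)$, we can fix $\sigma_*\in(0,1)$ with $B(\sigma_*)<B(1)$, and then $h$ with $\sigma_*B(1)^{2h}>B(\sigma_*)^{2h}$. The $N(0,\sigma_*^2)$ density is at most $1/\sigma_*$ times the $N(0,1)$ density, so $A(1)\ge\sigma_*A(\sigma_*)$ for every $k$. Also $A(0)=1$, while $A(\sigma_*)\to0$ as $k\to\infty$. We can therefore fix $k$ so that
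\[
\max_\beta\Lambda(\beta,\sigma_*)=\Lambda(0,\sigma_*)<\min\{\Lambda(0,0),\Lambda(0,1)\}.
\]
By continuity, $\Lambda\ge e^c\Lambda(0,\sigma_*)$ on a rectangle in $\{0<\sigma<\sigma_*\}$ and on a rectangle in $\{\sigma>\sigma_*\}$.

For $m$ copies the likelihood is $\Lambda^m$. The first cluster gives $\Lambda\le C/\sigma$ and $\int\Lambda\,d\beta\le C$, so the posterior is proper for large $m$. Let $\rho=\Pi(\sigma<\sigma_*)$, and let $f_*$ be the posterior density of $\log\tau$ at $-2\log\sigma_*$. Comparing $\int\Lambda(\beta,\sigma_*)^md\beta\le C\Lambda(0,\sigma_*)^m$ with the two rectangles gives
\begin{equation}\label{eq:neck}
f_*\le Ce^{-cm}\min(\rho,1-\rho)\le2Ce^{-cm}\rho(1-\rho).
\end{equation}

Let $I=I(\sigma<\sigma_*)$, $\varphi(\bm\eta)=E(I|\bm\eta,\bm y)$ and $\delta=E(I-\varphi)^2=E[\varphi(1-\varphi)]$, with expectations under $\Pi$. A log-concave density $f$ with distribution function $F$ and variance $v$ satisfies $\min(F,1-F)\le\sqrt{3v}\,f$ \citep[Proposition 4.1]{bo99}. Given $\bm\eta$, the variable $\tau$ is gamma with shape at least one, so $\log\tau$ is log-concave with variance at most $\pi^2/6$. Averaging over $\bm\eta$ gives $\delta\le3f_*$.

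In a stationary transition $\bm\eta\to\tau\to\bm\eta'$ of a conditional sampler, both $(\bm\eta,\tau)$ and $(\bm\eta',\tau)$ have law $\Pi$. Hence $E[\varphi(\bm\eta)-\varphi(\bm\eta')]^2\le4\delta$. Since ${\rm Var}\,\varphi=\rho(1-\rho)-\delta$, \eqref{eq:neck} gives, for large $m$,
\[
1-\|K\|\le\frac{E[\varphi(\bm\eta)-\varphi(\bm\eta')]^2}{2\,{\rm Var}\,\varphi}\le\frac{2\delta}{\rho(1-\rho)-\delta}\le Ce^{-cm}.
\]
Finally, $n$ is a fixed multiple of $m$.
\end{proof}

\section{Two lemmas}\label{app:lemmas}

Assume that the posterior is proper. Then $\alpha_j>0$, as otherwise \eqref{eq:post} is not integrable at $\tau_j=0$. By \eqref{eq:omega}, $\mathcal K_{\bm\tau}$ has finite volume for some $\bm\tau$. Being convex with nonempty interior, it is bounded, and then it is bounded for every $\bm\tau$. A \emph{chamber} is a closed cone in $\R^r$ on which the order of $0,t_1,\dots,t_r$ is fixed.

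\begin{lemma}\label{lem:vol}
There is a function $F$ on $\R^r$ such that $|\log\vol(\mathcal K_{\bm\tau})-F(\bm t)|\le\poly(L)$ for all $\bm t$. It is linear on each chamber with coefficients in $\frac12\mathbb Z$, and is $d$-Lipschitz for $\|\cdot\|_\infty$. Also, $\mathcal K_{\bm\tau}$ lies in the ball of radius $\exp\{\poly(L)+\|\bm t\|_\infty\}$ about the origin.
\end{lemma}

\begin{proof}
Let block $j$ of $\bm x$ be $\bm u_j$, with scale $\sigma_j=e^{-t_j/2}$. Let block $0$ be $\bm e$, together with $\bm\beta$ under the normal prior, with scale $\sigma_0=1$. Since $\mathcal K_{\bm\tau}$ is bounded, every nonzero $\bm x\in\mathcal C$ is nonzero on some block. Let $\sigma(\bm x)$ be the smallest scale among such blocks.

The intersection of $\mathcal C$ with a closed orthant is a pointed rational cone. By Cramer's rule, it is generated by nonzero integer vectors with entries at most $\Delta=e^{\poly(L)}$ in size. Let $\mathcal G$ be the set of these generators over all orthants. It spans $\R^d$. Let $\mathcal P$ be the convex hull of $\bm0$ and the points $\sigma(\bm\gamma)\bm\gamma$, $\bm\gamma\in\mathcal G$. We claim that
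\begin{equation}\label{eq:sandwich}
(d\Delta)^{-1}\mathcal P\subset\mathcal K_{\bm\tau}\subset d\,\mathcal P.
\end{equation}
The first inclusion holds because $N_{\bm\tau}(\sigma(\bm\gamma)\bm\gamma)\le d\Delta$. For the second, use Carath\'eodory's theorem to write $\bm x\in\mathcal K_{\bm\tau}$ as a sum of at most $d$ terms $\lambda\bm\gamma$, with $\lambda\ge0$ and $\bm\gamma\in\mathcal G$ in an orthant containing $\bm x$. There is no cancellation in this sum. At a nonzero coordinate $i$ of $\bm\gamma$ in the block that defines $\sigma(\bm\gamma)$, we get $\lambda\le|x_i|\le\sigma(\bm\gamma)$. This proves \eqref{eq:sandwich} and the radius bound.

Let $D$ be the largest absolute determinant of $d$ of the points $\sigma(\bm\gamma)\bm\gamma$. Then $\mathcal P$ contains a simplex of volume $D/d!$ and, by Cramer's rule, lies in a parallelepiped of volume $2^dD$. A basis $\mathcal B\subset\mathcal G$ of $\R^d$ has absolute determinant between $1$ and $(d\Delta)^d$. So the volume estimate holds with
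\[
F(\bm t)=\max_{\mathcal B}\sum_{\bm\gamma\in\mathcal B}\log\sigma(\bm\gamma),
\]
which is $d$-Lipschitz. On a chamber, each weight $\log\sigma(\bm\gamma)$ equals $0$ or $-t_j/2$ for a fixed $j$, and the order of the weights is fixed. The greedy algorithm finds a basis of maximum weight using only this order. Hence one basis attains the maximum throughout the chamber.
\end{proof}

\begin{lemma}\label{lem:tail}
For all $T>0$, $\Pi(\|\bm t\|_\infty>T)\le\exp\{\poly(L)-cT\}$.
\end{lemma}

\begin{proof}
Put $G(\bm t)=F(\bm t)+\sum_j\alpha_jt_j$, so that $\log\omega(\bm t)$ is within $\poly(L)$ of $G(\bm t)-b\sum_je^{t_j}$. Each chamber is generated by $r$ linearly independent vectors of the form $\pm\bm1_S$, $S\subset\{1,\dots,r\}$. At these vectors $G$ is an integer multiple of $c_0=1/(2a_0)$, where $a_0$ is the denominator of $a$. If $e^G$ is integrable on a chamber, then $G$ is negative at its generators, and so at most $-c_0$ there. It follows that $G(\bm t)\le-c_0\|\bm t\|_\infty$ on that chamber.

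If $b=0$, this applies to every chamber. If $b>0$, it applies to the chambers in the negative orthant. For general $\bm t$, put $z=\max(0,t_1,\dots,t_r)$ and replace the positive coordinates by zero. The Lipschitz bound gives
\[
G(\bm t)-b\sum_je^{t_j}\le-c_0\|\bm t\|_\infty+Cdz-b(e^z-1)\le-c_0\|\bm t\|_\infty+\poly(L).
\]
In both cases $\omega(\bm t)\le\exp\{\poly(L)-c_0\|\bm t\|_\infty\}$. Also $\omega\ge e^{-\poly(L)}$ on $[-1,0]^r$. The lemma follows, since $\int e^{-c_0\|\bm t\|_\infty/2}d\bm t=r!(4/c_0)^r\le e^{\poly(L)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\begin{proof}
Part (2) is Lemma~\ref{lem:tail}. For part (1), suppose first that $\hat\omega=\omega$ and that step 2 is exact.

Choose $\lambda\in[0,1]$ with $e^{t_j}=(1-\lambda)e^{t_j^-}+\lambda e^{t_j^+}$. Hoeffding's lemma gives $t_j\le(1-\lambda)t_j^-+\lambda t_j^++h_j^2/8$. Hence, whatever the value of $\bm u_j$,
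\[
f_j(t_j)\le e^{\alpha_jh_j^2/8}f_j(t_j^-)^{1-\lambda}f_j(t_j^+)^\lambda\le2[f_j(t_j^-)+f_j(t_j^+)].
\]
So the acceptance probability in step 3 is at most one.

Let $D=\sum_{\bm s\in\mathcal T}\int g(\bm\eta)\prod_jf_j(s_j)\,d\bm\eta$. On the box $[-T,T]^r$, the proposal $(\bm\eta,\bm t)$ has density $D^{-1}g(\bm\eta)\prod_j[f_j(t_j^-)+f_j(t_j^+)]/(2h_j)$. After multiplication by the acceptance probability this becomes
\begin{equation}\label{eq:accept}
\frac{g(\bm\eta)\prod_jf_j(t_j)}{4^rD\prod_jh_j}.
\end{equation}
Thus the output has law $\Pi$ conditioned on the box, which is within $\epsilon/2$ of $\Pi$.

Each $f_j$ is unimodal, and $\max f_j/\int f_j=\alpha_j^{\alpha_j}e^{-\alpha_j}/\Gamma(\alpha_j)\le\sqrt{\alpha_j}$ by Stirling's inequality. Therefore
\[
h_j\sum_{k\in\mathbb Z}f_j(kh_j)\le\int f_j+h_j\max f_j\le2\int f_j.
\]
So $D\prod_jh_j$ is at most $2^r$ times the integral of the numerator of \eqref{eq:accept} over all $(\bm\eta,\bm t)$. Each trial is accepted with probability at least $8^{-r}(1-\epsilon/2)$. Stopping after $R=\lceil2\cdot8^r\log(4/\epsilon)\rceil$ trials adds an error of at most $\epsilon/4$.

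It remains to account for the approximations. For $\log\bm\tau\in\mathcal T$, the body $\mathcal K_{\bm\tau}$ contains the ball of radius $e^{-T-\poly(L)}$ centered at $\bm\eta=\bm0$, $e_i=(2y_i-1)/(2n)$, and Lemma~\ref{lem:vol} gives an outer ball. Run the convex body algorithms with accuracy $\epsilon'=\epsilon/(CR)$, and with failure probability $\epsilon'/|\mathcal T|$ for each volume. Each trial can then be coupled with an exact trial, except on an event of probability $O(\epsilon')$. Outside another such event, $\chi_d$ and $1/N_{\bm\tau}(\bm U)$ are at most $d/\epsilon'$, so $\poly(L,T,\log(1/\epsilon'))$ digits suffice for all arithmetic. The total added error is at most $\epsilon/4$.

Each grid point and each trial costs $\poly(L,T,1/\epsilon')\le C^r(LT/\epsilon)^C$, and $|\mathcal T|\le\prod_j(CT\sqrt{q_j})$. This gives the stated time.
\end{proof}

\section{Proofs of Proposition \ref{prop} and Theorem \ref{thm:lower}}\label{app:lower}

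\begin{proof}[Proof of Proposition \ref{prop}]
We treat the flat prior first. The integer $C_0$ will be large, and $C$ and $c$ do not depend on it. Put $\gamma=\ell^{-2}$, $\varepsilon=M^2/\ell$ and $\alpha=a+\ell/2$. For each $j$, add a pattern that forbids the value $M$ for variable $j$.

\emph{Step 1: the data.} The fixed effects are $\beta_0$ and, for each $j$, a further $2+2\ell$ coefficients. We write these as $\beta_0A_j$, $\beta_0B_j$ and $\beta_0\zeta_{jl}$ for $l\le2\ell$. Likewise we write $u_{jl}=\beta_0U_{jl}$ for $l\le\ell$. Put
\[
z_j=M(B_j-1),\qquad h_j=M^2(A_j-B_j^2).
\]
Both $z_j$ and $h_j+z_j^2$ are affine in $(A_j,B_j)$. So the following inequalities are affine in $(A,B,\zeta,U)$:
\begin{gather}
1\le A_j\le5,\quad1\le B_j\le2,\quad0\le\zeta_{jl}\le B_j,\quad-1/\ell\le U_{jl}-A_j\le1/\ell,\label{eq:c1}\\
h_j+(z_j-k)(z_j-k-1)\ge0\qquad(k=-1,0,\dots,M),\label{eq:c2}\\
\sum_{j\in J}[h_j+(z_j-k_j)^2]\ge1/2\qquad\text{for each pattern }(k_j)_{j\in J}.\label{eq:c3}
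\end{gather}
Write each as $\psi\ge0$, where $\psi$ is the larger side minus the smaller. Then $\beta_0\psi$ extends to a linear form in $\bm\eta$. Let $m$ be the number of inequalities, so that $m\ge p+q\ge3r\ell$, and put $H=2\ell m^{10}$.

For each $\psi$, include one success with linear predictor $H\beta_0\psi$. Include also $5H$ successes and $H$ failures with linear predictor $\beta_0$. Then (B1) and (A3) hold. Let $V=\max_\psi(-\beta_0\psi)_+$. By \eqref{eq:c1},
\begin{equation}\label{eq:V}
\|\bm\eta\|_\infty\le C(|\beta_0|+V).
\end{equation}
If $(2y_i-1)\bm w_i^T\bm\eta\ge0$ for all $i$, then $\beta_0=V=0$ and so $\bm\eta=\bm0$. This gives (A1), and (A2) follows by Stiemke's lemma.

Let $\chi(t)$ be $\Phi(t)^5\Phi(-t)$ divided by its maximum. Integrating out $\bm\tau$, the posterior of $\bm\eta$ is proportional to the measure
\[
\mu(d\bm\eta)=\chi(\beta_0)^H\prod_\psi\Phi(H\beta_0\psi)\prod_j(b+\|\bm u_j\|^2/2)^{-\alpha}\,d\bm\eta.
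\]

\emph{Step 2: the inequalities nearly hold.} Let $\Omega$ be the set where $1/2\le\beta_0\le2$ and all $\psi\ge-\gamma$. The maximum of $\chi$ is at $\Phi^{-1}(5/6)\in(1/2,2)$. Hence $\int_{1/2}^2\chi^H\ge c/H$, and $\chi(t)\le e^{-c(1+t^2)}$ outside $[1/2,2]$. Also $\prod_\psi\Phi(H\beta_0\psi)\le e^{-H^2V^2/2}$.

Off $\Omega$, either $\beta_0\notin[1/2,2]$ or $V>\gamma/2$. Using \eqref{eq:V} and $H\gamma^2\ge1$, in both cases
\[
\chi(\beta_0)^H\prod_\psi\Phi(H\beta_0\psi)\le e^{-cH(1+\|\bm\eta\|_\infty^2)}\le e^{-cH-\|\bm\eta\|^2}.
\]
Moreover, $\int e^{-\|\bm u_j\|^2}(b+\|\bm u_j\|^2/2)^{-\alpha}d\bm u_j\le e^{C\ell}$. This is clear if $b>0$, and if $b=0$ the integral is $2^\alpha\pi^{\ell/2}\Gamma(-a)/\Gamma(\ell/2)$. Thus
\begin{equation}\label{eq:outside}
\mu(\Omega^c)\le e^{-cH+Cm}.
\end{equation}
The density of $\mu$ is bounded on the compact set $\Omega$, so the posterior is proper.

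On $\Omega$, let $\hat k_j\in\{0,\dots,M\}$ be the integer nearest to $z_j$. Taking $k=\lfloor z_j\rfloor$ in \eqref{eq:c2} gives
\begin{equation}\label{eq:round}
h_j\ge|z_j-\hat k_j|/2-\gamma.
\end{equation}

\emph{Step 3: the density of $(h,z)$.} On $\Omega$ we have $b+\|\bm u_j\|^2/2=(\beta_0^2\ell A_j^2/2)(1+O(1/\ell))$. So $(b+\|\bm u_j\|^2/2)^{-\alpha}$ is within a constant factor of $(\beta_0^2\ell/2)^{-\alpha}A_j^{-\ell}$. Whether \eqref{eq:c1} is relaxed or tightened by $\gamma$, the ranges of $(\zeta_{jl})_l$ and $(U_{jl})_l$ have volumes within a constant factor of $B_j^{2\ell}$ and $(2/\ell)^\ell$. Put
\[
\Xi=\big[M^{-3}(2/\ell)^\ell\big]^r\int_{1/2}^2\chi(t)^Ht^{p+q-1}(t^2\ell/2)^{-r\alpha}dt\ \ge\ e^{-Cm\log m},
\]
where $M^{-3r}t^{p+q-1}$ is the Jacobian of our coordinates. For any set $E$ of values taken by $(h,z)$ on $\Omega$, we obtain
\begin{equation}\label{eq:main}
\mu\big(\Omega\cap\{(h,z)\in E\}\big)\le C^r\,\Xi\int_E\prod_j\Big(1-\frac{h_j}{M^2A_j}\Big)^\ell dh\,dz,
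\end{equation}
because $B_j^2/A_j=1-h_j/(M^2A_j)$. If every $\psi$ that involves only $(A,B)$ is at least $\gamma$ on $E$, the reverse inequality holds with $C^{-r}$ in place of $C^r$. To see this, restrict to the set where all $\psi\ge\gamma$, on which $\prod_\psi\Phi(H\beta_0\psi)\ge\Phi(H\gamma/2)^m\ge1/2$.

\emph{Step 4: the posterior finds a solution.} Let $\bm k^*$ be a solution, and let $E^*$ be the set where $2\varepsilon\le h_j\le3\varepsilon$ and $\varepsilon/2\le z_j-k_j^*\le\varepsilon$ for all $j$. On $E^*$ we have $1+\gamma\le B_j\le2-\gamma$ and $1+\gamma\le A_j\le4+3/\ell$. The left side of \eqref{eq:c2} is at least $\varepsilon$. The left side of \eqref{eq:c3} is at least $(1-\varepsilon)^2$, because $k_j\ne k_j^*$ for some $j\in J$. The integrand in \eqref{eq:main} is at least $(1-3/\ell)^{\ell r}$. Hence
\[
\mu(\Omega)\ge C^{-r}\varepsilon^{2r}\,\Xi\ge e^{-Cm\log m},
\]
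and \eqref{eq:outside} gives $\Pi(\Omega^c)\le0.01$ when $C_0$ is large.

On $\Omega$, the vector $(h,z)$ ranges over a set of volume at most $(CM^3)^r$. By \eqref{eq:round}, each factor of the integrand in \eqref{eq:main} is at most $e$. Since $A_j\le6$, a factor with $h_j>1/(10r)$ is at most $e^{-1/(60r\varepsilon)}$. Therefore
\[
\Pi\big(\Omega\cap\{\max_jh_j>1/(10r)\}\big)\le(CM^3/\varepsilon^2)^r\,e^{-1/(60r\varepsilon)}.
\]
As $1/\varepsilon=C_0r^3\lceil\log_2M\rceil$, this is at most $0.01$ for all $r$ and $M$ when $C_0$ is large.

So with posterior probability at least $0.98$, we have $\bm\eta\in\Omega$ and all $h_j\le1/(10r)$. On this event \eqref{eq:round} gives $|z_j-\hat k_j|\le1/(4r)$, and hence $h_j+(z_j-\hat k_j)^2<1/(4r)$. Since \eqref{eq:c3} holds to within $\gamma$, the vector $\hat{\bm k}$ matches no pattern and is a solution. Errors of $1/L\le1/H$ in $\bm\eta$ change each $z_j$ by less than $1/8$. Rounding therefore recovers $\hat{\bm k}$ from a $1/4$-draw with probability at least $0.73$.

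Given $\bm\eta\in\Omega$, each $\tau_j$ is gamma with shape $\alpha$ and mean between two positive constants. By Chebyshev's inequality, all $\tau_j$ are within a factor two of their means with probability at least $1-4r/\alpha\ge0.99$. This proves (B3).

For the normal prior, multiply $\bm X$ by $m$. In the coordinates above this multiplies $\mu$ by $\exp\{-\|\bm\beta\|^2/(2m^2)\}$, which is at most one everywhere and at least $1/2$ on $\Omega$. The error in a draw becomes $m/L$, which is still negligible, and the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
To decide a constraint problem, build the data set of Proposition~\ref{prop}, run the algorithm for its allotted time, and check the resulting assignment. This never accepts an unsolvable problem, and accepts a solvable one with probability at least $1/2$. A 3-CNF formula is a constraint problem with $M=2$, which proves (1).

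Now take a $k$-CNF formula with $N$ variables, and fix $r$. Split the variables into $r$ groups of at most $\lceil N/r\rceil$, and treat each group as one variable with $M=2^{\lceil N/r\rceil}$ values. There are $O(N^k)$ distinct clauses, and each gives at most $M^k$ patterns. For large $N$, both $L$ and the time of the reduction are at most $M^{C_1k}$, where $C_1$ is free of $r$ and $k$. Also $\ell=M^{2+o(1)}$.

With $k=3$, a running time of $f(r)L^{o(r)}$ would decide satisfiability in time $O(2^{\delta N})$ for every $\delta>0$, on taking $r$ large. This proves (2). In (3) we may assume $\delta<1/2$ and $C'\ge1$. The total time is then at most $M^{(1-2\delta)r+C'C_1k+o(1)}$. For $r>C'C_1k/\delta$ this is $O(2^{(1-\delta)N})$. Since $k$ is arbitrary, SETH would fail.
\end{proof}

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

For $\bm\xi=(\xi_1,\xi_2,\xi_3)$, define the polynomial
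\[
Q_{\bm\xi}(t)=\xi_2^2(\xi_1+t)^2-\xi_3^2(4t^2-3\xi_2^2),
\]
whose coefficient of $t^2$ is $\Lambda=(\xi_2-2\xi_3)(\xi_2+2\xi_3)$.

\begin{lemma}\label{lem:two}
\begin{enumerate}[label=(\arabic*)]
\item If $\bm\xi=\bm\xi(\mu,\nu,s)$, then $Q_{\bm\xi}(\nu)=0$. When $\Lambda\ne0$, the other root is $\nu+d$, where
\begin{equation}\label{eq:d}
d=-\frac{2\nu(\mu+\nu)}{\Lambda}\Big[\frac{\nu}{1+s}-\frac{4(\mu+\nu)}{1+4s}\Big].
\end{equation}
\item Let $\bm\xi^\circ=(\sqrt{15}-3\sqrt2,\ 3-\sqrt5,\ \sqrt3-\sqrt2)$. For $k=0,1$, put $\nu^{(k)}=\xi_2^\circ\sqrt{2+k}$ and $\bm\theta^{(k)}=(\xi_1^\circ,\nu^{(k)},1+k)$. The map \eqref{eq:xi} sends both $\bm\theta^{(0)}$ and $\bm\theta^{(1)}$ to $\bm\xi^\circ$, where $\Lambda\ne0$, and is a local diffeomorphism at both points.
\end{enumerate}
\end{lemma}

\begin{proof}
At $t=\nu$, both terms of $Q_{\bm\xi}$ equal $\xi_2^2\xi_3^2(1+4s)$. Formula \eqref{eq:d} is $d=-Q_{\bm\xi}'(\nu)/\Lambda$. In (2), $\mu+\nu$ equals $\sqrt5\,\xi_3^\circ$ at $\bm\theta^{(0)}$ and $3\xi_3^\circ$ at $\bm\theta^{(1)}$, so both points are sent to $\bm\xi^\circ$. There $\Lambda>0.17$. The Jacobian of \eqref{eq:xi} is a positive multiple of the bracket in \eqref{eq:d}. It is nonzero at both points because $|d|=\nu^{(1)}-\nu^{(0)}>0.24$.
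\end{proof}

We use the following case of the worst-case to average-case reduction for short integer solutions \citep[Proposition 5.7]{gpv08}, which refines \citet{aj96}. Let $P$ be a prime in $[m^4,2m^4]$. Suppose that a randomized polynomial time algorithm, given a uniformly random $m\times(m^2+m)$ matrix over $\mathbb Z_P$, finds with probability bounded away from zero a nonzero integer vector of length at most $m^3$ in its kernel modulo $P$. Then SIVP with factor $m^{7/2}(\log m)^{O(1)}$ can be solved in randomized polynomial time.

The last $m$ columns of such a matrix are invertible with probability $1-o(1)$. After multiplying by their inverse, it suffices to treat $(\bm A,\bm I_m)$ with $\bm A$ uniform on $\mathbb Z_P^{m\times r}$.

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $\bm\theta=(\bm\theta_1,\dots,\bm\theta_r)$ be the true parameter, with corresponding $\Lambda_j$ and $d_j$. Let $\bm\theta'$ be the exact posterior draw coupled with the output of the algorithm. Given the data, this pair is independent of $\bm\theta$.

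\emph{Step 1: typical parameters.} Put $R=\sqrt{8\log r}$. Given $\bm\tau$ and $\bm G$, the coordinates of $\bm\nu$, $\bm G\bm\nu$ and the $\bm\xi_j$ are centered normal with variance at most two. So all are at most $R$ in size with probability $1-o(1)$. Also $P(s_j>r^{2/a})=O(r^{-2})$.

Given $s_j$, the quantities $\Lambda_j$ and $\Lambda_jd_j/2$ are products of linear forms in $(\nu_j,\mu_j+\nu_j)$. Each form has a coefficient of size at least $1/(1+s_j)$. It is therefore normal with standard deviation at least $c/(1+s_j)$, and exceeds $r^{-2}/(1+s_j)$ in size with probability $1-O(r^{-2})$. Hence there is an integer $\kappa_0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:regular}
|\Lambda_j|\ge r^{-\kappa_0}\quad\text{and}\quad r^{-\kappa_0}\le|d_j|\le r^{\kappa_0}\quad\text{for all }j.
\end{equation}

\emph{Step 2: a near collision.} By Hoeffding's inequality, with probability $1-o(1)$ the sample proportion in every cell is within $N^{-1/3}$ of its success probability under $\bm\theta$. The triples $(\bm\theta,\bm G,\bm y)$ and $(\bm\theta',\bm G,\bm y)$ have the same law. So this statement and Step 1 also hold for $\bm\theta'$. Since $\Phi'\ge r^{-4}/3$ on $[-R,R]$, with probability $1-o(1)$,
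\[
\max_j\|\bm\xi_j'-\bm\xi_j\|_\infty\le\delta\quad\text{and}\quad\|\bm G(\bm\nu'-\bm\nu)\|_\infty\le\delta,\qquad\delta=6r^4N^{-1/3}.
\]
By Lemma~\ref{lem:two},
\[
|\Lambda_j|\,|\nu_j'-\nu_j|\,|\nu_j'-\nu_j-d_j|=|Q_{\bm\xi_j}(\nu_j')-Q_{\bm\xi_j'}(\nu_j')|\le CR^3\delta.
\]
Define $x_j\in\{0,1\}$ so that $\nu_j+x_jd_j$ is the root of $Q_{\bm\xi_j}$ nearer to $\nu_j'$, taking the smaller root in a tie. Then $|\nu_j'-\nu_j-x_jd_j|\le\delta_1$, where $\delta_1=(CR^3\delta r^{\kappa_0})^{1/2}$. Put $S=r^{\kappa_0+5}$, and choose $\kappa$ so large that $\delta+2m\delta_1\le1/S$ for large $m$. Since $\sum_j|G_{ij}|\le2m$, with probability $1-o(1)$,
\begin{equation}\label{eq:collision}
\Big|\sum_jG_{ij}d_jx_j\Big|\le1/S\quad\text{for all }i.
\end{equation}
Moreover, $\delta_1+1/L<|d_j|/4$. So $\bm x$ can be computed from $\bm\theta$ and any vector within $1/L$ of $\bm\nu'$.

\emph{Step 3: $\bm x\ne\bm0$.} Let $\lambda_j$ be the sign of $d_j$. It records whether $\nu_j$ is the smaller or the larger root of $Q_{\bm\xi_j}$. The prior density is positive, so by Lemma~\ref{lem:two}(2) both signs have positive conditional probability when $\bm\xi_j$ is near $\bm\xi^\circ$. Hence
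\[
\rho=E\Big[\max_{\lambda=\pm1}P(\lambda_j=\lambda|\bm\xi_j)\Big]<1,
\]
and $\rho$ depends only on $(a,b)$.

The posterior depends on the responses in the last $m$ cells only through their success counts. For each fixed $\bm k\in\{0,\dots,N\}^m$, let $\bm\theta'(\bm k)$ be a draw from the posterior formed from $\bm G$, the responses in the first $3r$ cells, and the counts $\bm k$. Evaluating at the observed counts gives a copy of $\bm\theta'$.

The law of the responses in the first $3r$ cells depends on $\bm\theta$ only through $\bm\xi_1,\dots,\bm\xi_r$. Given these vectors, $\bm\theta'(\bm k)$ is therefore independent of $\lambda_1,\dots,\lambda_r$. The pairs $(\bm\xi_j,\lambda_j)$ are independent. So the probability that the root nearer to $\nu_j'(\bm k)$ is $\nu_j$ for every $j$ is at most $\rho^r$. Summing over $\bm k$,
\[
P(\bm x=\bm0)\le(N+1)^m\rho^r=\exp\{O(m\log m)-cm^2\}\to0.
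\]

\emph{Step 4: the reduction.} Let $G_{ij}^\circ$ be the entries of $\bm G$ before rounding, and define
\[
A_{ij}=\lfloor SG_{ij}^\circ d_j\rfloor\bmod P,\qquad e_i=-\sum_j\lfloor SG_{ij}^\circ d_j\rfloor x_j.
\]
Then $\bm A\bm x+\bm e\equiv\bm0\pmod P$. By \eqref{eq:regular} and \eqref{eq:collision}, $|e_i|\le r+2$ for large $m$. Thus, with probability $1-o(1)$, the vector $(\bm x,\bm e)$ is a nonzero solution of length at most $m^3$.

Given any $\bm\theta$ that satisfies \eqref{eq:regular}, the variables $SG_{ij}^\circ d_j$ are independent and uniform on intervals of length at least $2m^9$. So $A_{ij}$ takes each value with probability within $1/(2m^9)$ of $1/P$. Its law is within $m^{-5}$ of uniform in total variation, and there are $m^3$ entries. Hence $(\bm\theta,\bm A)$ is within $o(1)$ of a pair in which $\bm A$ is uniform and independent of $\bm\theta$.

Now suppose we are given a uniform $\bm A$. Draw $\bm\theta$ from the prior. Draw each $G_{ij}^\circ$ from its conditional law given $(\bm\theta,A_{ij})$ by rejection, giving up after $Pr$ trials. Simulate $\bm y$, run the algorithm, and compute $(\bm x,\bm e)$. The joint law of these variables is within $o(1)$ of that in the original experiment. Generating the continuous variables to polynomially many digits changes the outcome with probability $o(1)$. We therefore find a short solution with probability bounded away from zero, and the cited reduction completes the proof.
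\end{proof}

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

\begin{proof}
Take a formula in conjunctive normal form with at most three distinct variables per clause and exactly one satisfying assignment. Replace each clause by the equation stating that the sum of its literals is $1+w_1+2w_2$, where $w_1$ and $w_2$ are new binary variables. This gives a system $\bm G\bm x=\bm f$ of $m\le r$ equations with exactly one solution $\bm x^*\in\{0,1\}^r$. Each row of $\bm G$ has at most five nonzero entries, all in $\{\pm1,\pm2\}$.

The family consists of the designs $\mathcal D(\bm G,r^2)$, with true parameters $\bm\theta_j=\bm\theta^{(x_j^*)}$ from Lemma~\ref{lem:two}. The true probits are
\begin{equation}\label{eq:known}
\bm\xi_j=\bm\xi^\circ,\qquad\bm G\bm\nu=\nu^{(0)}\bm G\bm1+(\nu^{(1)}-\nu^{(0)})\bm f,
\end{equation}
and they are uniformly bounded.

(1) In each cell, let $\bar\pi$, $\hat\pi$ and $\pi_0$ be the sample proportion, the fitted probability and the true probability. The assumption on the likelihood says that $\sum{\rm KL}(\bar\pi,\hat\pi)\le\sum{\rm KL}(\bar\pi,\pi_0)$, where the sums are over cells and KL is the Bernoulli Kullback--Leibler divergence. Bounding KL by the chi-square divergence shows that the right side has mean at most $(3r+m)/r^2\le4/r$. By Pinsker's inequality, $\max|\hat\pi-\pi_0|\to0$ in probability. Hence $\max_j\|\hat{\bm\xi}_j-\bm\xi^\circ\|$ and $\|\bm G(\hat{\bm\nu}-\bm\nu)\|_\infty$ tend to zero in probability.

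Now $\hat\nu_j$ is a root of $Q_{\hat{\bm\xi}_j}$, and $Q_{\bm\xi^\circ}$ has degree two with roots $\nu^{(0)}$ and $\nu^{(1)}$. So there is a binary vector $\bm x$ with $\max_j|\hat\nu_j-\nu^{(x_j)}|\to0$ in probability. The integer vector $\bm G(\bm x-\bm x^*)$ then tends to zero, so $\bm x=\bm x^*$ with probability tending to one. Since $\mu=\xi_1$ and $s=\nu^2/\xi_2^2-1$, the remaining parameters converge as well.

(2) The probits \eqref{eq:known} can be computed without knowing $\bm x^*$. So the data can be simulated in polynomial time, with total variation error $o(1)$. Since $\nu^{(1)}-\nu^{(0)}>0.24$, an estimate of $\bm\beta$ with error at most $0.1$ reveals $\bm x^*$, which can be checked. We could then find the satisfying assignment of any uniquely satisfiable formula in randomized polynomial time, because the standard reduction to three literals per clause preserves the number of solutions. By \citet{vv86}, such an algorithm implies ${\rm NP}={\rm RP}$.
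\end{proof}

\end{document}
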